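\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MAX}{\texttt{MAX}}
\newcommand{\SUM}{\texttt{SUM}}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\val}{val}

\title{Lifted Marginal MAP Inference for All Two-Variable\\ Markov Logic Networks, up to a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal inference and MAP inference can be lifted for every Markov logic network (MLN) with two logical variables per formula. For marginal MAP (MMAP), the known lifting rules cover only special cases. When a binary predicate is queried and a unary predicate is latent, MMAP asks for the graph on $n$ constants that maximizes a partition function, and the obvious general approximation loses a factor exponential in $n$. We reduce this loss to a polynomial for the whole two-variable fragment, allowing hard formulas, several domains, unary evidence and any choice of query predicates. We prove that (1) some assignment made of a bounded number of homogeneous \emph{blocks} is within a factor $n^{O(1)}$ of the optimum, and (2) such an assignment can be found in time polylogarithmic in $n$. The logarithm of the MMAP value, typically of order $n^2$, is thus determined up to an additive $O(\log n)$. The structure theorem is tight: block assignments can lose any prescribed polynomial factor, and with three variables they can lose an exponential factor.
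\end{abstract}

\section{INTRODUCTION}

A Markov logic network \cite{DL} uses a few weighted formulas to describe a distribution over relational structures of any size. Lifted inference \cite{Poole} tries to answer queries without building the ground model, and is called \emph{domain-lifted} when it takes time polynomial in the number $n$ of constants. This cannot be expected for all models \cite{Jaeger,Beame}. The main positive results concern formulas with at most two logical variables. For these, marginal inference is domain-lifted \cite{VdB}, even with counting quantifiers \cite{Kuzelka}. Replacing sums by maxima gives the same result for MAP in quantifier-free models.

Prediction with latent predicates calls for a third task, marginal MAP (MMAP), in which some predicates are summed out and the others are maximized. Sharma, Sheikh, Mittal, Gogate and Singla \cite{Sharma} introduced lifting rules for it, extending the single occurrence rule for MAP \cite{Mittal}. Under their SOM condition, some optimal assignment treats all constants of a domain alike. The condition excludes two variables of the same equivalence class from sharing a formula, so it fails already for the rule that friends of smokers smoke. When no rule applies, their algorithm grounds a domain. Earlier, Niepert and Van den Broeck \cite{NV} lifted two-variable queries about the unary atoms and a bounded number of binary atoms. Neither result covers the general task of predicting a relation in the presence of latent attributes.

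That task is a search over $2^{\Theta(n^2)}$ colored graphs. Each candidate breaks the symmetry among the constants, and its score is the partition function of a spin system on that graph. Maximizing over the latent unary predicates, instead of summing over them, gives a solution within a factor $2^{O(n)}$. We know of no better published guarantee for the whole fragment.

Our first contribution is a structure theorem that needs no occurrence condition. For every two-variable MLN, the constants can be divided into $O(1)$ blocks so that an assignment which is homogeneous on these blocks has probability at least $n^{-O(1)}$ times the optimum (Theorem~\ref{thm:main}).

Our second contribution is a deterministic algorithm that finds such an assignment, and estimates the MMAP value within a factor $n^{O(1)}$, in time $(\log n)^{O(1)}$ (Theorem~\ref{thm:alg}). Finally, we show that the structure theorem needs both the polynomial loss and the restriction to two variables (Theorem~\ref{thm:tight}).

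The proof draws on several known ideas. It copies constants as in Zykov symmetrization \cite{Zykov}, and one step uses the convexity argument behind the SOM theorem \cite{Sharma}. Its main part is an encoding argument in the spirit of the Sauer--Shelah lemma \cite{Sauer,Shelah} and the Kleitman--Winston container algorithm \cite{KW}. A container argument on a dense graph usually records $\Theta(\log n)$ vertices, which costs a factor $n^{\Theta(\log n)}$. Our encoding records only $O(1)$ vertices, and it handles soft constraints.

\section{BACKGROUND}

{\bf Markov Logic:} An MLN $M$ is a finite set of quantifier-free formulas without function symbols or constants. Equality is allowed. Each logical variable ranges over one of finitely many disjoint finite domains. A formula either has a rational weight $w$ or is hard. A grounding of a weighted formula has potential $e^w$ if it is true and $1$ if it is false. For a hard formula these potentials are $1$ and $0$. We call $M$ a \emph{two-variable} MLN if each formula has at most two logical variables and each predicate has arity at most two.

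\medskip\noindent
{\bf Marginal MAP:} The predicates are divided into \MAX{} and \SUM{} predicates. We allow evidence on ground atoms that mention a single constant. For an assignment $q$ to the \MAX{} atoms, let
\[
W(q)=\sum_s\ \prod_{\phi}\phi(q,s),\qquad W^*=\max_q W(q).
\]
Here $s$ ranges over assignments to the \SUM{} atoms, $\phi$ ranges over the potentials of all ground formulas, and $q$ and $s$ must agree with the evidence. The probability of $q$ is proportional to $W(q)$.

\medskip\noindent
{\bf Preliminaries:} Two constants have the same \emph{kind} if they lie in the same domain and have the same evidence. The MLN and its set of \MAX{} predicates are fixed, and all implied constants may depend on them. The input gives the number $n_\kappa$ of constants of each kind $\kappa$, and $n=\sum_\kappa n_\kappa\ge2$.

We assume that there are no predicates of arity zero. Fixing their values in the best way loses only a constant factor, and an algorithm can try all values.

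For a nonnegative vector $x$, put $|x|=\sum_a x_a$ and $h(x)=\sum_a x_a\ln(|x|/x_a)$, where terms with $x_a=0$ vanish. For integer $x$, put $\mult(x)=|x|!/\prod_a x_a!$. In bounded dimension and for $|x|\le n$, the standard estimate for type classes \cite{CT} gives
\begin{equation}\label{eq:types}
h(x)-O(\log n)\le\ln\mult(x)\le h(x).
\end{equation}
Changing each coordinate of $x$ by at most one changes $h(x)$ by $O(\log n)$.

\section{BLOCK ASSIGNMENTS FOR MMAP}

\subsection{Motivation}

Consider an MLN that contains the formula
\[
\mathit{Smokes}(X)\wedge\mathit{Friends}(X,Y)\Rightarrow\mathit{Smokes}(Y),
\]
where $\mathit{Friends}$ is a \MAX{} predicate and $\mathit{Smokes}$ is a \SUM{} predicate. The SOM condition fails. If further two-variable formulas are present, the best friendship graph need not be empty or complete. It can, for instance, be complete bipartite. A natural replacement for treating all constants alike is therefore to divide them into a few groups and treat the members of each group alike.

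We prove that this is always nearly optimal. Three problem transformations turn MMAP into a question about counting words in which each position violates only $O(\log n)$ soft constraints. We then encode these words, and build the block assignment from the encoding.

\subsection{Few Blocks Suffice}

The \emph{state} of a constant consists of its kind and the truth values of the atoms that mention only that constant. Let $\Omega$ be the set of states that agree with the evidence of their kind. The \emph{label} of a state consists of its kind and its \MAX{} truth values.

The \emph{color} $c_{uv}$ of an ordered pair of distinct constants lists the values of $P(u,v)$ and $P(v,u)$ for every binary \MAX{} predicate $P$. Entries whose arguments lie in the wrong domains are ignored. Each color $c$ has a reverse $\bar c$, and $c_{vu}=\overline{c_{uv}}$. An assignment $q$ is specified by the labels of all constants and the colors of all pairs.

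\begin{definition}[Block Assignment]
An assignment is a \emph{$B$-block assignment} if the constants can be divided into at most $B$ linearly ordered blocks with the following properties. Constants in the same block have the same label. For $u,v$ in different blocks, $c_{uv}$ depends only on the two blocks. For $u<v$ in the same block, $c_{uv}$ depends only on that block.
\end{definition}

\begin{theorem}\label{thm:main}
For every two-variable MLN and every choice of \MAX{} predicates, there are constants $B$ and $C$ such that, for every input, some $B$-block assignment $q$ satisfies
\[
W(q)\ge n^{-C}\,W^*.
\]
\end{theorem}

The rest of this section proves the theorem. We may assume $W^*>0$.

\subsubsection{Problem Transformation (PT) 1}

{\bf Objective PT1:} Sum out the \SUM{} atoms that mention two constants.

This is the usual first step for two-variable models \cite{VdB,Beame}. Let $w(a)$ be the product of the potentials of the groundings that use only one given constant, when it has state $a$. For distinct $u,v$ with states $a,b$ and color $c_{uv}=c$, multiply the potentials of the groundings that use exactly $u$ and $v$, and sum over the \SUM{} atoms that mention both. Call the result $\psi_c(a,b)$. Then $\psi_{\bar c}(b,a)=\psi_c(a,b)$. Different pairs share none of the atoms just summed out, so
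\[
W(q)=\sum_\sigma\omega_q(\sigma),\qquad
\omega_q(\sigma)=\prod_u w(\sigma_u)\prod_{\{u,v\}}\psi_{c_{uv}}(\sigma_u,\sigma_v).
\]
The sum is over \emph{words} $\sigma$ that give each constant a state with the label prescribed by $q$.

\begin{definition}[Table]
A \emph{table} $\tau$ over a finite labeled alphabet consists of blocks $1,\dots,B$, a label for each block, a color $c(\alpha,\beta)$ for all $\alpha\le\beta$, and a nonnegative integer vector $x_\alpha$ for each block, supported on the letters with that block's label. We say that block $\alpha$ holds $x_{\alpha,a}$ \emph{items} with letter $a$. We write $\mult(\tau)=\prod_\alpha\mult(x_\alpha)$.
\end{definition}

A table over $\Omega$ is \emph{feasible} if it holds $n_\kappa$ items of each kind $\kappa$. Its value $\val(\tau)$ is the product of $\mult(\tau)$, a factor $w(a)$ for each item with letter $a$, and a factor for each unordered pair of items. For letters $a,b$ in blocks $\alpha\le\beta$, with $c=c(\alpha,\beta)$, this last factor is $\psi_c(a,b)$ if $\alpha<\beta$, and $\min\{\psi_c(a,b),\psi_c(b,a)\}$ if $\alpha=\beta$.

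A feasible table defines a block assignment $q_\tau$. Keeping only the words with counts $x_\alpha$ on each block gives
\begin{equation}\label{eq:lower}
\val(\tau)\le W(q_\tau)\le W^*.
\end{equation}

Finally, we measure each color against the best one. Let $\psi^*(a,b)=\max_c\psi_c(a,b)$, which is symmetric in $a$ and $b$. Define the \emph{penalty}
\[
J_c(a,b)=\ln\frac{\psi^*(a,b)}{\psi_c(a,b)}\ \ge 0,
\]
with $J_c(a,b)=\infty$ if $\psi_c(a,b)=0$. Fix $0<\delta\le\Delta$ such that every finite nonzero penalty lies in $[\delta,\Delta]$. A pair $\{u,v\}$ is \emph{violated} in $\sigma$ if $J_{c_{uv}}(\sigma_u,\sigma_v)>0$. The \emph{degree} of $u$ in $\sigma$ is the number of violated pairs that contain $u$.

\subsubsection{Problem Transformation 2}

{\bf Objective PT2:} Discard the words with large degrees.

Let $\Gamma$ bound $|\ln\psi_c(a,b)|$ over all nonzero values of $\psi$, and put
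\[
r=\lceil(10/\delta)\ln n\rceil,\qquad T=r+1+\lceil(6/\delta)(\ln n+\Gamma r)\rceil=O(\log n).
\]
A constant $u$ is \emph{free} in $\sigma$ if $\psi^*(\sigma_u,\sigma_u)>0$ and its kind has at least $2T+|\Omega|$ constants. A state $a$ with $\psi^*(a,a)=0$ occurs at most once in a word of positive weight. In such a word, a kind with one free constant therefore has at least $2T$ of them.

\begin{lemma}\label{lem:degree}
Let $q$ be optimal and let $n$ be large. The words of positive weight in which every free constant has degree less than $T$ have total weight at least $W^*/2$.
\end{lemma}

\begin{proof}
For a word $\sigma$ of positive weight, let
$g_u=\ln w(\sigma_u)+\sum_{v\ne u}\ln\psi_{c_{uv}}(\sigma_u,\sigma_v)$.
Let $u$ be free, and let $Z$ be a set of other constants of its kind. Let $S$ be a set of constants outside $Z$, each of which forms a violated pair with $u$.

We build $q'$ and $\sigma'$ by turning each $z\in Z$ into an improved copy of $u$. Give $z$ the label and state of $u$. For $v\in S$, give $(z,v)$ a color attaining $\psi^*(\sigma_u,\sigma_v)$. For the other $v\notin Z\cup\{u\}$, give it the color $c_{uv}$. Inside $Z\cup\{u\}$, use colors attaining $\psi^*(\sigma_u,\sigma_u)$.

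The logarithms of the old factors that involve $Z$ sum to at most $\sum_{z\in Z}g_z+\Gamma|Z|^2$. Each copy contributes at least $g_u-\Gamma|Z|+\delta|S|$, apart from the at most $|Z|^2$ pairs inside $Z\cup\{u\}$. Hence
\begin{equation}\label{eq:clone}
\ln\frac{\omega_{q'}(\sigma')}{\omega_q(\sigma)}\ge\sum_{z\in Z}\bigl(g_u-g_z+\delta|S|\bigr)-3\Gamma|Z|^2 .
\end{equation}

Describe the operation by $u,Z,S$ and the old states of these constants. The description determines $q'$, and together with $\sigma'$ it determines $\sigma$. Also $W(q')\le W^*$. So if every word in some set gains a factor at least $\rho$, and the sizes of $Z$ and $S$ are fixed, that set has weight at most
\[
(n|\Omega|)^{1+|Z|+|S|}\,W^*/\rho .
\]

First consider words with free constants $u,z$ of the same kind such that $g_u-g_z\ge3\ln n$. Take $Z=\{z\}$ and $S=\emptyset$. Then $\rho=e^{-3\Gamma}n^3$ works, so these words have weight $O(W^*/n)$.

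Among the remaining words, consider those with a free constant $u$ of degree at least $T$. Choose $S$ of size $T$. Let $Z$ consist of $r$ free constants of the kind of $u$ outside $S\cup\{u\}$; they exist because $1+r+T\le2T$. By \eqref{eq:clone}, the logarithm of the gain is at least
\[
r(\delta T-3\ln n-3\Gamma r)\ge r\delta T/2\ge5T\ln n.
\]
For $n\ge|\Omega|$ there are at most $n^{4T}$ descriptions, so these words have weight at most $n^{-T}W^*$.
\end{proof}

\subsubsection{Problem Transformation 3}

{\bf Objective PT3:} Remove the constants that are not free, and reduce the weight of a word to its penalty.

Let $\Sigma$ be the alphabet of pairs $(a,\gamma)$, where $a\in\Omega$ and $\gamma$ lists one color for each state. The label of $(a,\gamma)$ is the label of $a$ together with $\gamma$. The penalty of two letters is that of their states. For a word $\sigma$ over $\Sigma$ on positions with colors $c_{ij}$, let
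\[
E(\sigma)=\sum_{\{i,j\}}J_{c_{ij}}(\sigma_i,\sigma_j).
\]
For a table $\tau$ over $\Sigma$, let $E(\tau)$ be the corresponding sum over pairs of items. Inside a block of color $c$, a pair with letters $a,b$ contributes $\max\{J_c(a,b),J_c(b,a)\}$.

\begin{lemma}\label{lem:pin}
For large $n$, there are a set $U$ of at most $n$ positions with labels and colors, a set $\mathcal F\subseteq\Sigma^U$ of words respecting the labels, a vector $\nu$ and a number $\Lambda>0$ such that:
\begin{enumerate}
\item[(a)] every word in $\mathcal F$ has letter counts $\nu$, finite penalty and all degrees at most $T$;
\item[(b)] $W^*\le n^{O(1)}\Lambda\sum_{\sigma\in\mathcal F}e^{-E(\sigma)}$;
\item[(c)] every table $\tau$ over $\Sigma$ with total counts $\nu$ yields a feasible table over $\Omega$ with at most $|\Omega|$ more blocks and value $\Lambda\mult(\tau)e^{-E(\tau)}$.
\end{enumerate}
\end{lemma}

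\begin{proof}
Group the words of Lemma~\ref{lem:degree} by their non-free constants and the states of these constants. The small kinds contain $O(\log n)$ constants in total, so there are at most $|\Omega|^{O(\log n)}(n+1)^{|\Omega|}=n^{O(1)}$ groups. Keep the heaviest group. Let $U$ be its set of free constants, and let $P_b$ be its set of non-free constants with state $b$. Give each pair of non-free constants a best color. This lowers the weight of no word in the group.

For $z\in P_b$, let $f_z(\sigma)=\prod_{i\in U}\psi_{c_{zi}}(b,\sigma_i)$. The inequality of arithmetic and geometric means gives
\[
\prod_{z\in P_b}f_z(\sigma)\le\frac1{|P_b|}\sum_{z\in P_b}f_z(\sigma)^{|P_b|}.
\]
Multiply by the other factors and sum over the group. We find $z_b\in P_b$ such that the group loses no weight when every member of $P_b$ takes the colors that $z_b$ has toward $U$. Do this for each nonempty $P_b$ in turn.

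Extend the state of each $i\in U$ by the colors $(c_{z_bi})_b$, using a fixed color when $P_b$ is empty. This gives words over $\Sigma$. Group them by letter counts, and let $\mathcal F$ be the heaviest group, with counts $\nu$. Colors inside $U$ have not changed, so (a) holds.

Let $\Lambda$ be the weight that a word of $\mathcal F$ would have if every pair inside $U$ contributed $\psi^*$. It depends only on $\nu$. The actual weight is $\Lambda e^{-E(\sigma)}$, which proves (b).

For (c), add the sets $P_b$ as blocks, with best colors inside and between them. The label of each block of $\tau$ specifies its colors toward the sets $P_b$. Within a block, distinct letters have distinct states, so $\mult(\tau)$ is unchanged when letters are replaced by states.
\end{proof}

\subsection{From Words to Tables}

The following lemma is the main step.

\begin{lemma}[Encoding]\label{lem:encode}
Let $\mathcal F$ be a nonempty set of words on at most $n$ positions that respect the labels and satisfy Lemma~\ref{lem:pin}(a). There is a table $\tau$ over $\Sigma$ with $O(1)$ blocks and total counts $\nu$ such that
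\[
\sum_{\sigma\in\mathcal F}e^{-E(\sigma)}\le n^{O(1)}e^{O(T)}\mult(\tau)\,e^{-E(\tau)}.
\]
\end{lemma}

The idea is to order the positions and give each one a list of letters that are available in view of the later positions. A bounded number of recorded positions will certify that the lists are compatible with each other, so positions with the same list can form a block. A position whose letter is missing from its list needs separate treatment and costs a constant factor. Such positions will have high degree. We pay for all but $O(T)$ of them with the penalties that the table avoids.

Put $k=|\Sigma|$ and
\[
\varepsilon=1-e^{-\delta/4},\qquad
K=\ln(1/\varepsilon)+(2k+1)(1+2\ln k)+4k\Delta,\qquad
D=\lceil4K/\delta\rceil .
\]
A \emph{hub} of $\sigma$ is a position of degree at least $D$. Let $m=m(\sigma)$ be the number of hubs, and let $v=v(\sigma)$ be the number of positions of positive degree. For positions $i\ne j$ and letters $a,b$, we say that $(i,a)$ \emph{conflicts} with $(j,b)$ if $J_{c_{ij}}(a,b)>0$. This relation is symmetric.

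\subsubsection{Ordering the Positions}

A \emph{schedule} marks each position as early or late, and orders the positions with the early ones first. A \emph{hidden conflict} of $\sigma$ is a triple $(j,b,i)$ in which $j$ is a late hub, $b$ is a letter and $i$ is a late position, such that $(j,b)$ conflicts with $(i,\sigma_i)$ but with no $(i',\sigma_{i'})$ for $i'>j$. We call $\sigma$ \emph{aligned} if its hubs are late, its other positions of positive degree are early, and it has at most $2km$ hidden conflicts.

\begin{lemma}\label{lem:schedule}
For some schedule,
\begin{equation}\label{eq:aligned}
\sum_{\sigma\in\mathcal F}e^{-E(\sigma)}\le2\sum_{\sigma\in\mathcal F\ \mathrm{aligned}}\varepsilon^{-m(\sigma)}\,e^{\delta v(\sigma)/4}\,e^{-E(\sigma)}.
\end{equation}
\end{lemma}

\begin{proof}
Make each position late independently with probability $\varepsilon$, and order each of the two parts uniformly at random. Fix $\sigma$. The first two conditions hold with probability at least $\varepsilon^m(1-\varepsilon)^v$. Condition on any marking for which they hold.

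Let $j$ be a hub, and suppose that $(j,b)$ conflicts with $(i,\sigma_i)$ for exactly $d$ late positions $i$. Then $j$ follows all of them with probability $1/(d+1)$. So $(j,b)$ contributes less than one hidden conflict in expectation. By Markov's inequality, the third condition holds with probability at least $1/2$.

Thus $\sigma$ is aligned with probability at least $\frac12\varepsilon^me^{-\delta v/4}$, and \eqref{eq:aligned} holds in expectation.
\end{proof}

Fix such a schedule. From now on all words are aligned members of $\mathcal F$.

\subsubsection{Lists and Witnesses}

Given $\sigma$, scan the positions in increasing order. Each position $i$ receives a list $H_i\subseteq\Sigma$, and some positions become \emph{witnesses}. Write $A_i=H_i\cup\{\sigma_i\}$. The list $H_i$ consists of the letters $b$ with the label of $i$ such that:
\begin{enumerate}
\item[(H1)] $(i,b)$ conflicts with no $(j,a)$ where $j<i$ is a witness and $a\in A_j$;
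\item[(H2)] the number of $j>i$ for which $(i,b)$ conflicts with $(j,\sigma_j)$ is less than $D$ if $i$ is early, and is zero if $i$ is late.
\end{enumerate}
Position $i$ is an \emph{outlier} if $(i,\sigma_i)$ conflicts with $(j,a)$ for some early witness $j<i$ and some $a\in A_j$. If $i$ is not an outlier, and fewer than two witnesses $j<i$ have $(H_j,\sigma_j)=(H_i,\sigma_i)$, then $i$ becomes a witness.

Witnesses and outliers are \emph{exceptional}. The other positions are \emph{regular}. A \emph{defect} is a regular position $i$ with $\sigma_i\notin H_i$.

\begin{lemma}\label{lem:scan}
The scan has the following properties.
\begin{enumerate}
\item[(a)] Every defect is a hub, and is therefore late.
\item[(b)] There are $O(1)$ exceptional positions.
\item[(c)] For regular positions $i,i'$, possibly equal, there is a color $c$ such that $J_c$ vanishes on $H_i\times A_{i'}$ and on $A_i\times H_{i'}$, and $J_c(\sigma_i,\sigma_{i'})\le\Delta$.
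\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show that $\sigma_i\in H_i$ whenever $i$ is neither an outlier nor a hub.

If $i$ is early, all previous witnesses are early, so (H1) holds. Condition (H2) holds because $i$ has degree less than $D$.

If $i$ is late, it has degree zero, which gives (H2). Since $i$ is not an outlier, we need to check (H1) only for a late witness $j<i$. There is no conflict with $(j,\sigma_j)$, as $i$ has degree zero. There is none with $(j,a)$ for $a\in H_j$, by (H2) at $j$.

(b) There are at most $2k2^k$ witnesses. An early witness $j$ has $A_j=H_j$ by the proof of (a). By (H2), it creates at most $kD$ outliers.

(c) The pair $(H_i,\sigma_i)$ of a regular position is shared by two witnesses. So there are distinct witnesses $j,j'$ with the pairs of $i,i'$ respectively. Take $c=c_{jj'}$. By symmetry, assume $j<j'$.

By (H1) at $j'$, the penalty $J_c$ vanishes on $A_j\times H_{j'}$. It also vanishes on $H_j\times\{\sigma_{j'}\}$. If $j$ is late, this is (H2) at $j$. If $j$ is early, it holds because $j'$ is not an outlier. Finally, $J_c(\sigma_j,\sigma_{j'})$ is finite because $E(\sigma)$ is finite.
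\end{proof}

We also need a smaller list $G_i\subseteq H_i$ for each regular $i$. If $i$ is early, let $G_i=H_i$. If $i$ is late, let
\[
G_i=\{b\in H_i:\ (i,b)\text{ conflicts with no }(j,b')\text{ where }j>i\text{ is a defect and }b'\in H_j\}.
\]
Suppose $\sigma_i\in H_i\setminus G_i$. Then $(i,\sigma_i)$ conflicts with some such $(j,b')$, and $(j,b',i)$ is a hidden conflict by (H2) at $j$. There are at most $m$ defects, so
\begin{equation}\label{eq:special}
\#\{i\text{ regular}:\sigma_i\notin G_i\}\le(2k+1)m .
\end{equation}

\subsubsection{Building the Table}

The \emph{record} of $\sigma$ lists the witnesses and the outliers, together with their letters and their lists $H_j$. The \emph{context} of a regular position $i$ consists of its label, $H_i$, $G_i$, and its colors toward the exceptional positions. There are $O(1)$ possible contexts.

Put two words in the same \emph{class} if they have the same record and, for each context and letter, the same number of regular positions with that context and letter. There are $n^{O(1)}$ classes.

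Fix a class $\mathcal C$. Its table $\tau$ has a one-item block for each exceptional position. For each context $t$, with lists $G\subseteq H$, it has $k$ further blocks $(t,a)$, one for each $a\in\Sigma$. The letters at the positions with context $t$ are distributed as follows.
\begin{itemize}
\item The occurrences of each letter in $G$ are spread as evenly as possible over the $k$ blocks.
\item All occurrences of a letter $a\notin G$ go to the block $(t,a)$.
\end{itemize}
The table has $O(1)$ blocks and total counts $\nu$. We choose its colors in Lemma~\ref{lem:energy}.

\begin{lemma}\label{lem:count}
For every $\sigma\in\mathcal C$, we have $|\mathcal C|\le n^{O(1)}\,e^{(2k+1)(1+2\ln k)m}\mult(\tau)$.
\end{lemma}

\begin{proof}
Given the record, $H_i$ is determined by the letters at the positions after $i$. These letters also determine the later lists and the later defects, and hence $G_i$. So they determine the context of $i$.

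Encode a word of $\mathcal C$ by one string for each context, listing the letters at the positions with that context from last to first. This encoding is injective. To decode, go through the positions from last to first. At an exceptional position, take the letter from the record. At a regular position, compute the context and take the next letter of its string. If $x_t$ is the vector of letter counts in context $t$, it follows that
\[
|\mathcal C|\le\prod_t\mult(x_t)\le\prod_te^{h(x_t)}.
\]

Next we bound the loss from splitting one context $t$ into blocks. Let $z$ be the restriction of $x_t$ to $G$, and let $s=|z|$. Let $y_a=x_{t,a}$ for $a\notin G$, let $y_a=0$ for $a\in G$, and put $y=\sum_ay_a$. Then
\[
h(x_t)=h(z)+s\ln\frac{s+y}{s}+\sum_ay_a\ln\frac{s+y}{y_a},
\]
and the middle term is at most $y$. Before rounding, block $(t,a)$ holds $z/k$ together with $y_a$ copies of $a$. Its value of $h$ is at least
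\[
\frac{h(z)}k+y_a\ln\frac{s/k+y_a}{y_a}.
\]
The loss is therefore at most
\[
y+\sum_ay_a\ln\frac{s+y}{s/k+y_a}\le y+\sum_ay_a\ln\frac{ky}{y_a}\le(1+2\ln k)\,y .
\]
Rounding and \eqref{eq:types} cost a further $O(\log n)$. Sum over the contexts and apply \eqref{eq:special}.
\end{proof}

\begin{lemma}\label{lem:energy}
For every $\sigma\in\mathcal C$, the colors of $\tau$ can be chosen so that
\[
E(\tau)\le E(\sigma)-\frac\delta4(v+Dm)+4k\Delta m+O(T).
\]
\end{lemma}

\begin{proof}
Identify the items of $\tau$ with the positions of $\sigma$ from which they came.

\emph{Choice of colors.} Pairs that contain an exceptional position keep their colors. This is possible because the contexts record those colors. Their total penalty is $O(T)$, by Lemma~\ref{lem:scan}(b) and the degree bound.

Now consider the other nonempty blocks. Call one a \emph{defect block} if it holds a defect. If $(t,a)$ is a defect block, its defects have letter $a$ and its other letters lie in $G$. In any other block, all letters lie in $H$. So if two blocks, possibly equal, are not both defect blocks, Lemma~\ref{lem:scan}(c) gives them a color with zero penalty.

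Let $(t,a)$ and $(t',b)$ be defect blocks, possibly equal, with smaller lists $G$ and $G'$. Call a color $c$ \emph{admissible} for them if $J_c$ vanishes on
\[
G\times G',\qquad G\times\{b\},\qquad\{a\}\times G'.
\]
Choose an admissible color that minimizes $\theta=J_c(a,b)$. By Lemma~\ref{lem:scan}(c), one exists and $\theta\le\Delta$. Each pair of defects from these blocks now costs $\theta$, and their other pairs cost nothing.

\emph{Comparison with $\sigma$.} Call a pair of defects $i<j$ \emph{bad} if $(i,\sigma_i)$ conflicts with $(j,b')$ for some $b'\in H_j$. In that case $(j,b',i)$ is a hidden conflict, so there are at most $2km$ bad pairs.

If the pair is not bad, its actual color $c_{ij}$ is admissible for the blocks of $i$ and $j$. Indeed, the penalty vanishes on $G_i\times G_j$ by the definition of $G_i$, on $G_i\times\{\sigma_j\}$ by (H2) at $i$, and on $\{\sigma_i\}\times G_j$ because the pair is not bad. Hence
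\begin{equation}\label{eq:theta}
\theta\le J_{c_{ij}}(\sigma_i,\sigma_j)\qquad\text{for every pair of defects that is not bad.}
\end{equation}

Call a defect block \emph{large} if it holds more than $2T$ defects. Consider two defect blocks, possibly equal, at least one of which is large. All degrees are at most $T$, so at least half of their pairs of defects are not violated in $\sigma$. If $\theta>0$, all these pairs are bad, by \eqref{eq:theta}. The penalty between the two blocks is therefore at most $2\Delta$ times the number of their bad pairs.

Let $Y$ be the set of defects in blocks that are not large, so that $|Y|=O(T)$. Let $E_Y$ be the penalty of $\sigma$ on the pairs inside $Y$. By \eqref{eq:theta}, these pairs cost at most $E_Y$ in $\tau$, plus $\Delta$ for each bad pair. Altogether,
\[
E(\tau)\le E_Y+4k\Delta m+O(T).
\]
On the other hand, each violated pair costs at least $\delta$ in $\sigma$, so
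\[
E(\sigma)-E_Y\ge\frac\delta2\sum_{i\notin Y}\deg(i)
\ge\frac\delta2\max\{v-|Y|,\ D(m-|Y|)\}
\ge\frac\delta4(v+Dm)-O(T).
\]
The two estimates prove the lemma.
\end{proof}

\subsubsection{Proving the Block Theorem}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Let $\mathcal C$ be the class that contributes most to the right side of \eqref{eq:aligned}. Let $\sigma\in\mathcal C$ have the largest term, and let $\tau$ be the table built from it. Lemmas~\ref{lem:count} and~\ref{lem:energy} give
\begin{align*}
\sum_{\sigma'\in\mathcal F}e^{-E(\sigma')}
&\le n^{O(1)}\,|\mathcal C|\,\varepsilon^{-m}e^{\delta v/4}e^{-E(\sigma)}\\
&\le n^{O(1)}e^{O(T)}\,e^{(K-\delta D/4)m}\mult(\tau)\,e^{-E(\tau)}.
\end{align*}
The choice of $D$ makes $K-\delta D/4\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $n$, combine Lemmas~\ref{lem:pin} and~\ref{lem:encode}. Since $T=O(\log n)$, we obtain a feasible table $\tau$ with $O(1)$ blocks and
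\begin{equation}\label{eq:table}
\val(\tau)\ge n^{-O(1)}\,W^*.
\end{equation}
For bounded $n$, take the heaviest word of an optimal assignment and give each constant its own block. This table has value at least $|\Omega|^{-n}W^*$, so \eqref{eq:table} holds again. The theorem follows from \eqref{eq:lower}.
\end{proof}

\section{ALGORITHMIC FRAMEWORK}

Let $B$ be the bound on the number of blocks in \eqref{eq:table}. There are $n^{O(1)}$ feasible tables with $B$ blocks, so trying them all is already domain-lifted. A table takes only $O(\log n)$ bits, and it specifies the truth value of every \MAX{} atom once the constants of each kind are numbered. We can therefore aim for a running time far below $n$.

\begin{theorem}\label{thm:alg}
For every two-variable MLN and every choice of \MAX{} predicates, there is a deterministic algorithm that takes the numbers $n_\kappa$ in binary and runs in time $(\log n)^{O(1)}$. It decides whether $W^*=0$. If $W^*>0$, it returns a feasible table $\tau$ and a number $\lambda$ such that
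\[
W(q_\tau)\ge n^{-O(1)}W^*\qquad\text{and}\qquad|\lambda-\ln W^*|=O(\log n).
\]
\end{theorem}

We use the following result of Renegar \cite{Renegar}. For a fixed number of variables, one can decide whether a system of polynomial equations and inequalities with rational coefficients has a real solution, in time polynomial in the number of polynomials, their degrees and the bit length of their coefficients.

\begin{proof}
\emph{Step 1: Enumerate shapes.} The \emph{shape} of a table with $B$ blocks gives its labels and colors, and says for each count whether it is $0$, $1$ or at least $2$. There are $O(1)$ shapes. The shape determines whether the value is zero, and we discard the shapes of value zero.

For a remaining shape, let $\mathcal P$ be the polytope of real count vectors that satisfy its conditions and have $n_\kappa$ items of each kind. It is defined by integer bounds on the coordinates and by integer sums over disjoint sets of coordinates. Hence $\mathcal P$ has integer vertices, and so does its intersection with any integer unit cube. By \eqref{eq:lower} and \eqref{eq:table}, $W^*=0$ exactly when all these polytopes are empty.

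At the integer points of $\mathcal P$, the estimate \eqref{eq:types} shows that $\ln\val$ is within $O(\log n)$ of
\[
f(x)=\sum_\alpha h(x_\alpha)+\Phi(x).
\]
Here $\Phi$ is a quadratic polynomial that depends only on the shape. Its coefficients are fixed rational combinations of logarithms of nonzero values of $w$ and $\psi$. They can be computed to $O(\log n)$ bits in time $(\log n)^{O(1)}$.

\emph{Step 2: Optimize over the reals.} The sum $\sum_\alpha h(x_\alpha)$ is a signed sum of $O(1)$ terms $\xi\ln\xi$, where $\xi$ is a count or a block size. On $\mathcal P$, each $\xi$ is identically zero or lies in $[1,n]$. Cover $\mathcal P$ by $(\log n)^{O(1)}$ pieces, on each of which every nonzero $\xi$ lies in a fixed interval $[2^j,2^{j+1}]$.

On such an interval, the Taylor series of $\ln\xi$ about the midpoint converges geometrically with ratio at most $1/3$. Truncate it after $O(\log n)$ terms, and round its constant term and the coefficients of $\Phi$ to $O(\log n)$ bits. We obtain a rational polynomial $\tilde f$ of degree $O(\log n)$ and bit length $(\log n)^{O(1)}$, with $|\tilde f-f|\le1$ on the piece.

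Use Renegar's procedure and binary search to find the largest integer $L$ such that $\tilde f\ge L$ somewhere on the piece. Note that $|L|=O(n^2)$. A binary search in each coordinate then finds an integer unit cube containing such a point $x$. The value $f(x)$ is within $O(1)$ of the maximum of $f$ on the piece.

\emph{Step 3: Round.} The point $x$ is the mean of a random corner $X$ of its cube, with $X\in\mathcal P$. Since $\Phi$ is quadratic, $\mathbb E\,\Phi(X)=\Phi(x)+O(1)$. The terms $h$ change by $O(\log n)$. So some corner in $\mathcal P$ has $f\ge f(x)-O(\log n)$.

Evaluate $f$ to within $1$ at all corners in $\mathcal P$ of the cubes found, over all pieces and shapes. Return the best corner as $\tau$ and its estimate as $\lambda$. The logarithm of $\val(\tau)$ is within $O(\log n)$ of that of the best table. The claims follow from \eqref{eq:lower} and \eqref{eq:table}.
\end{proof}

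\section{LIMITS OF BLOCK ASSIGNMENTS}

Let $W_B^*$ be the largest value of $W$ over $B$-block assignments.

\begin{theorem}\label{thm:tight}
The following hold for all $n\ge4$ and all $B\ge1$.
\begin{enumerate}
\item[(a)] For every integer $p\ge1$, there is a two-variable MLN, depending only on $p$, with $W^*\ge\bigl(n/(2B+1)\bigr)^p\,W_B^*$.
\item[(b)] There is a fixed MLN with at most three variables per formula and $W^*\ge e^{n-2B}\,W_B^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both models have one domain and a single \MAX{} predicate $\mathit{Arc}$, which we view as a directed graph. Ignore loops, and call an arc $(x,y)$ \emph{lone} if no other arc leaves $x$ or enters $y$. A directed cycle through all constants has $n$ lone arcs.

We claim that a $B$-block assignment has at most $2B$ lone arcs. Let $(x,y)$ be lone. If $x$ and $y$ lie in different blocks, every member of the block of $x$ has an arc to $y$, so that block is $\{x\}$. Suppose they lie in the same block, say with $x<y$; the other case is symmetric. Then all increasing pairs in the block are arcs. A third member $z$ would satisfy $z>x$ or $z<y$, and would give another arc leaving $x$ or entering $y$. So $x$ always lies in a block of size at most two. Each $x$ starts at most one lone arc, which proves the claim.

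(a) Add unary \SUM{} predicates $\mathit{Tail}$ and $\mathit{Head}$, with the hard formulas
\begin{align*}
&\mathit{Tail}(X)\wedge\mathit{Tail}(Y)\Rightarrow X=Y,\\
&\mathit{Head}(X)\wedge\mathit{Head}(Y)\Rightarrow X=Y,\\
&\mathit{Tail}(X)\wedge\mathit{Head}(Y)\Rightarrow X\ne Y\wedge\mathit{Arc}(X,Y),\\
&X\ne Y\wedge\mathit{Arc}(X,Y)\Rightarrow(\mathit{Tail}(X)\Leftrightarrow\mathit{Head}(Y)).
\end{align*}
Give weight $1$ to $\mathit{Tail}(X)\wedge X\ne Y$ and to $\mathit{Head}(X)\wedge X\ne Y$.

The allowed \SUM{} assignments in which both predicates are nonempty correspond to the lone arcs. Each has weight $e^{2(n-1)}$. The others have total weight at most $(2n+1)e^{n-1}\le e^{2(n-1)}$. So an assignment with $L$ lone arcs satisfies
\[
L\le e^{-2(n-1)}W(q)\le L+1.
\]
This proves the case $p=1$. Taking $p$ copies of the \SUM{} predicates and their formulas raises $W(q)$ to the power $p$.

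(b) Use the hard formulas
\[
\neg\mathit{Arc}(X,X),\qquad
\mathit{Arc}(X,Y)\wedge\mathit{Arc}(X,Z)\Rightarrow Y=Z,\qquad
\mathit{Arc}(Y,X)\wedge\mathit{Arc}(Z,X)\Rightarrow Y=Z,
\]
and give $\mathit{Arc}(X,Y)$ weight $1$. In an allowed assignment, every arc is lone and contributes a factor $e$. Hence $W^*=e^n$ and $W_B^*\le e^{2B}$.
\end{proof}

Part (a) shows that no single exponent $C$ works in Theorem~\ref{thm:main} for all models, even if $n^{0.99}$ blocks are allowed.

\section{CONCLUSION}

For every two-variable MLN, MMAP has a solution with a bounded number of blocks that is optimal up to a polynomial factor, and such a solution can be found in time polylogarithmic in the domain size. This gives a lifting guarantee for the whole fragment, including the models to which the single occurrence rules do not apply.

The values of $B$ and $C$ given by our proof are very large, and we do not claim that the algorithm is practical with them. With any smaller $B$, the best table still gives a certified lower bound, by \eqref{eq:lower}. Theorem~\ref{thm:tight} concerns block assignments only. We have not shown that every polynomial-time algorithm must lose a polynomial factor. Its examples also use hard formulas, so a smaller loss may be possible when all weights are finite. Existential quantifiers and cardinality constraints are not covered, since the copying step in Lemma~\ref{lem:degree} can violate them.

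\end{document}
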